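# Limits of Dirichlet form bounds for time averages of quantum trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Benoist, Hänggli and Rouzé bound the deviations of the signals emitted by an open quantum system in terms of its non-commutative Dirichlet form. We show that such bounds do not extend to time averages of the conditional state, and we compute the loss for primitive semigroups in finite dimension.

Under KMS symmetry, the asymptotic variance can exceed the value given by the Dirichlet form. The supremum of the ratio, over all such semigroups and all unravellings, equals a capacity of the set of relaxation rates of the observable. For rates in $[\lambda,\kappa\lambda]$ it lies between $\frac{\ln\kappa}{2\pi}$ and $\frac{\ln\kappa}{2\pi}+2$. With adaptive detection, the ratio can be of order $\sqrt d$ in dimension $d$.

For upper tails of non-negative observables, the Dirichlet form bound holds once the threshold is doubled and the exponent is divided by a multiple of $\ln\|\sigma^{-1}\|_\infty$, where $\sigma$ is the invariant state. An example shows that this logarithm is necessary. It also shows that a transportation-information inequality gives no dimension-free concentration for these averages.

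## 1 Introduction

Let $t\mapsto X_t$ be an irreducible reversible Markov chain on a finite set, with generator $L$, stationary law $\pi$ and Dirichlet form $\mathcal E_L$. For a centered function $f$ and $r>0$, Wu [17] proved that

$$
\mathbb P_\nu\Big(\frac1t\int_0^t f(X_s)\,ds\ge r\Big)\le\Big\|\frac{d\nu}{d\pi}\Big\|_{L^2(\pi)}\exp\Big(-t\inf\{\mathcal E_L(g):\pi(g^2)=1,\ \pi(fg^2)\ge r\}\Big).\tag{1.1}
$$

The exponent is the Donsker–Varadhan rate. Its curvature at $r=0$ is the inverse of the asymptotic variance $2\langle f,(-L)^{-1}f\rangle_\pi$ of Kipnis and Varadhan [11]. A transportation-information inequality turns (1.1) into Gaussian concentration for Lipschitz functions [9].

**Quantum setup.** Benoist, Hänggli and Rouzé [5] carried this theory over to the signals measured on an open quantum system with generator $\mathcal L$. If $t\mapsto\varrho_t$ is the conditional state, the averaged homodyne signal of a jump operator $L_0$ is $T_t(L_0+L_0^*)+W_t/t$. Here $W$ is a Brownian motion and

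$$
T_t(O):=\frac1t\int_0^t\operatorname{Tr}[O\varrho_s]\,ds .
$$

They note that their results do not cover analogues of $\int_0^tf(X_s)\,ds$.

The direct analogue is $T_t(O)$ itself, for an arbitrary observable $O$. It reduces to the classical average when all jumps of a classical chain are recorded, and it converges almost surely to $\operatorname{Tr}[\sigma O]$ [12].

The results of [5] suggest what to expect. In the reversible case where their bound is optimal, the rate function corresponds to the variance $1+v(O)$, where $O$ is the centered measured observable and

$$
v(O):=2\langle O,(-\mathcal L)^{-1}O\rangle_\sigma .
$$

Their concentration inequality has a variance proxy of the form $1+C\|\cdot\|_{\rm Lip}^2$. In both expressions the term $1$ is the variance of $W$, so one may hope to remove it by removing $W$. We show that this is not possible, and we determine how much is lost.

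**Summary of main results.** Let $V(O)$ be the asymptotic variance of $T_t(O)$. Theorem 1 states that

$$
\sup\frac{V(O)}{v(O)}=\operatorname{Cap}(\Lambda):=\Big(\min_{p}\sum_{\lambda,\mu\in\Lambda}p_\lambda p_\mu\,\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}\Big)^{-1}.\tag{1.2}
$$

The supremum runs over primitive KMS symmetric generators, their unravellings, and observables whose relaxation rates lie in the finite set $\Lambda$. The minimum runs over probability vectors. The capacity exceeds $1$ as soon as $\Lambda$ has two points, and it is unbounded. Theorem 2 gives an adaptive scheme with $V/v\ge\frac15\sqrt{d-1}$ in dimension $d$.

For large deviations of non-negative observables, Theorem 3 recovers (1.1) for every unravelling, with an enlarged threshold and an exponent divided by a multiple of $\ln\|\sigma^{-1}\|_\infty$. Theorem 4 shows that this order is optimal. Its example has spectral gap at least $1$ and satisfies the transportation-information inequality of [5] with constant $9/2$. Yet the exponent for a fixed deviation of a $1$-Lipschitz observable tends to zero with growing dimension.

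The bounds of [5] and of Girotti, Garrahan and Guţă [8] concern measurement records, and our examples are consistent with them. For averages of the conditional state, limit theorems and a restricted large deviation principle are proved in discrete time in [4, 6]. Carollo, Garrahan and Jack [7] study these averages in continuous time and observe that tilted Lindblad generators do not describe them. We know of no earlier sharp comparison with the Dirichlet form.

**Layout of the paper.** Section 2 fixes notation and Section 3 states the results. The upper bounds are proved in Section 4, and the examples are built in Section 5. Two auxiliary lemmas are proved in the appendices.

## 2 Notations and preliminaries

### 2.1 Quantum Markov semigroups

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, and let

$$
\mathcal L(X)=i[H,X]+\sum_j\Big(L_j^*XL_j-\tfrac12\{L_j^*L_j,X\}\Big)
$$

generate a primitive semigroup with faithful invariant state $\sigma$. We write $\|\cdot\|_p$ for Schatten norms and $\Gamma(X)=\sigma^{1/2}X\sigma^{1/2}$. The KMS inner product is $\langle X,Y\rangle_\sigma=\operatorname{Tr}[X^*\Gamma(Y)]$, with norm $\|\cdot\|_\sigma$. The Dirichlet form is $\mathcal E(X)=-\operatorname{Re}\langle X,\mathcal L(X)\rangle_\sigma$.

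For a state $\rho$ and an observable $O$, set

$$
I(\rho):=\mathcal E(\sigma^{-1/4}\sqrt\rho\,\sigma^{-1/4}),\qquad I_O(r):=\inf\{I(\rho):\operatorname{Tr}[\rho O]\ge r\}.
$$

The function $I$ is continuous, and it is convex by Lieb's concavity theorem [5, Lemma 1].

We denote by $\beta>0$ a constant such that, for all faithful states $\rho$,

$$
\operatorname{EP}(\rho):=-\operatorname{Tr}[\mathcal L^*(\rho)(\ln\rho-\ln\sigma)]\ge\beta\,I(\rho).\tag{2.1}
$$

One may take $\beta=4$ under GNS symmetry [2, 3]. The value $\beta=\pi/2$ is valid without any symmetry; see [15, Theorem 3.6 and Remark 3.7], where it is credited to Gao and Wang.

We call $\mathcal L$ *tracial* if $H=0$ and the family $(L_j)$ is closed under adjoints. Then $\sigma=\mathrm{id}/d$, the generator is GNS symmetric, and the Lipschitz norm of [5] takes a simple form:

$$
I(\rho)=\frac12\sum_j\|[L_j,\sqrt\rho]\|_2^2,\qquad\|X\|_{\rm Lip}^2=2\sum_j\|[L_j,X]\|_\infty^2 .
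$$

The transportation-information inequality $\mathrm{TI}(C)$ states that $\operatorname{Tr}[(\rho-\sigma)X]\le\sqrt{2C\,I(\rho)}\,\|X\|_{\rm Lip}$ for all states $\rho$ and observables $X$.

### 2.2 Quantum trajectories

**Definition 1.** An *unravelling* of $\mathcal L$ is an adapted càdlàg state-valued process $t\mapsto\varrho_t$ such that, for every $X$,

$$
M_t(X):=\operatorname{Tr}[X(\varrho_t-\varrho_0)]-\int_0^t\operatorname{Tr}[\mathcal L(X)\varrho_s]\,ds
$$

is a martingale.

This covers inefficient and adaptive detection. By a *standard trajectory* we mean one of the kind considered in [5, Section 2.2], with homodyne detection of $L_0$ and counting of $L_1,\dots,L_k$:

$$
\begin{aligned}
d\varrho_t={}&\mathcal L^*(\varrho_{t-})\,dt+\big(L_0\varrho_{t-}+\varrho_{t-}L_0^*-\operatorname{Tr}[(L_0+L_0^*)\varrho_{t-}]\varrho_{t-}\big)\,dW_t\\
&+\sum_{j\ge1}\Big(\frac{L_j\varrho_{t-}L_j^*}{\operatorname{Tr}[L_j^*L_j\varrho_{t-}]}-\varrho_{t-}\Big)\big(dN_j(t)-\operatorname{Tr}[L_j^*L_j\varrho_{t-}]\,dt\big).
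\end{aligned}\tag{2.2}
$$

For a pure initial state there is an equivalent linear description. Under a reference measure $\mathbb Q$, let $Y$ be a Brownian motion and the $N_j$ unit rate Poisson processes, all independent. Solve

$$
d\psi_t=\Big(\frac k2-iH-\frac12\sum_{j\ge0}L_j^*L_j\Big)\psi_{t-}\,dt+L_0\psi_{t-}\,dY_t+\sum_{j\ge1}(L_j-\mathrm{id})\psi_{t-}\,dN_j(t).\tag{2.3}
$$

Then $d\mathbb P=\|\psi_t\|^2d\mathbb Q$ up to time $t$, and $\varrho_t$ is the projection onto $\psi_t$.

An observable $O$ is *centered* if $\operatorname{Tr}[\sigma O]=0$. In that case there is a unique centered $g$ with $-\mathcal L(g)=O$. As in [12], $tT_t(O)-M_t(g)$ is bounded, so

$$
V(O):=\limsup_{t\to\infty}t\,\mathbb E[T_t(O)^2]=\limsup_{t\to\infty}\frac1t\,\mathbb E[M_t(g)^2].\tag{2.4}
$$

If $\mathcal L$ is KMS symmetric, then $v(O)=2\mathcal E(g)$. The set $\Lambda(O)$ of *relaxation rates* of $O$ consists of the eigenvalues of $-\mathcal L$ in whose eigenspace $O$ has a non-zero component.

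### 2.3 Capacity

The kernel

$$
\mathsf k(\lambda,\mu):=\frac{2\sqrt{\lambda\mu}}{\lambda+\mu}=\int_0^\infty\sqrt{2\lambda}\,e^{-\lambda s}\,\sqrt{2\mu}\,e^{-\mu s}\,ds
$$

is strictly positive definite on $(0,\infty)$. The capacity in (1.2) is the maximum diversity of this kernel in the sense of Leinster and Meckes [14]. For two points it equals $2/(1+\mathsf k(\lambda,\mu))$. The following estimate is proved in Appendix A.

**Lemma 1.** For $\lambda>0$ and $\kappa>1$, the supremum of $\operatorname{Cap}(\Lambda)$ over finite sets $\Lambda\subset[\lambda,\kappa\lambda]$ lies between $\frac{\ln\kappa}{2\pi}$ and $\frac{\ln\kappa}{2\pi}+2$.

## 3 Bounding the fluctuations of time averages

### 3.1 The asymptotic variance

**Theorem 1.** Let $\Lambda\subset(0,\infty)$ be finite and non-empty.

(i) Let $\mathcal L$ be primitive and KMS symmetric, and let $O$ be centered with $\Lambda(O)\subset\Lambda$. Then every unravelling satisfies
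$$V(O)\le\min\{\operatorname{Cap}(\Lambda),\,d-1\}\,v(O).$$

(ii) For every $\varepsilon\in(0,1)$ there are a primitive tracial generator, a centered $O\ne0$ with $\Lambda(O)\subset\Lambda$, and a standard trajectory started at $\sigma$ such that
$$V(O)\ge(1-\varepsilon)\operatorname{Cap}(\Lambda)\,v(O).$$

By Lemma 1, the best constant for rates in $[\lambda,\kappa\lambda]$ is therefore $\frac{\ln\kappa}{2\pi}+O(1)$.

**Remark 1.** Part (ii) rules out (1.1) arbitrarily close to the mean. In the tracial case, the top eigenvalue of $\mathcal L+\frac\theta2\{O,\cdot\}$ is $\theta^2v(O)/2+O(\theta^3)$. Hence $I_O(r)\ge(1-o(1))\,r^2/2v(O)$ as $r\downarrow0$.

In our example $\operatorname{Tr}[O\varrho_t]$ regenerates at the times of a Poisson process. Thus $\sqrt t\,T_t(O)$ is asymptotically normal with variance $V(O)$ [1, Chapter VI]. Suppose that $\mathbb P(T_t(O)\ge r)\le Ke^{-ctI_O(r)}$ for all $r,t>0$. Taking $r=x/\sqrt t$, then $t\to\infty$, then $x\to\infty$ gives $c\le v(O)/V(O)$.

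The dimension in Theorem 1(ii) is obtained by a limiting argument and is not quantified. With adaptive detection, the ratio grows polynomially in the dimension.

**Theorem 2.** For every $d\ge2$ there are a primitive KMS symmetric generator on $\mathbb C^d$, a centered $O\ne0$, and an unravelling by counting and adaptive homodyne detection such that
$$V(O)\ge\tfrac15\sqrt{d-1}\;v(O).$$

We leave open the gap between $\sqrt d$ and the upper bound $d-1$.

### 3.2 The tail probability

**Theorem 3.** Let $\mathcal L$ be primitive, let $\beta$ satisfy (2.1), and put $\ell:=\ln\|\sigma^{-1}\|_\infty$. For every unravelling, every $O\ge0$ and all $t,r,\varepsilon>0$,

$$
\mathbb P\big(T_t(O)\ge(1+\varepsilon)r\big)\le e^{\varepsilon}\exp\Big(-\frac{\beta\varepsilon}{\ell}\,t\,I_O(r)\Big).
$$

**Theorem 4.** For every $n\ge10^4$ there are a primitive tracial generator in dimension $d=2^n+1$, an observable $O\ge0$, and a standard trajectory started at $\sigma$ with $L_0+L_0^*=O/\sqrt n$, such that:

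(i) the spectral gap is at least $1$, $\mathrm{TI}(9/2)$ holds, $\|O\|_{\rm Lip}\le1$, and $\operatorname{Tr}[\sigma O]\le\sqrt n\,e^{-n/18}$;

(ii) for all $t\ge8$ and $0<r\le\sqrt n/3600$,

$$
\mathbb P\big(T_t(O)\ge r\big)\ge\frac{e^{-14}}{d}\exp\Big(-\frac{6600\,r\,t}{\sqrt n}\Big).
$$

By (i), $I_O(r)\ge(r-\operatorname{Tr}[\sigma O])^2/9$ above the mean. For a classical chain this would be a lower bound on the exponent. By (ii), the exponent at any fixed $r>0$ instead tends to zero as $n\to\infty$.

Now take $r_n=\sqrt n/3600$. The exponent at $r_n$ is less than $2$, whereas $I_O(r_n/(1+\varepsilon))\ge c_\varepsilon\ln d$ for large $n$, with $c_\varepsilon>0$. So for fixed $\varepsilon$ the factor $1/\ell$ in Theorem 3 is optimal up to a constant. This holds even when $T_t(O)$ is a multiple of the drift of the measured signal. We make no claim about the optimal dependence on $\varepsilon$.

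## 4 Proof of the upper bounds

### 4.1 Proof of Theorem 1(i)

**Lemma 2.** Let $\nu$ be a probability measure on states with barycenter $\sigma$. Then $\int\operatorname{Tr}[\varrho X]^2\,d\nu(\varrho)\le\|X\|_\sigma^2$ for every observable $X$.

*Proof.* Put $f(\varrho)=\operatorname{Tr}[\varrho X]$ and $S=\Gamma^{-1}\big(\int f(\varrho)\varrho\,d\nu\big)$. The kernel $K(\varrho,\varrho')=\operatorname{Tr}[\varrho\,\Gamma^{-1}(\varrho')]$ is symmetric and non-negative, and $\int K(\varrho,\varrho')\,d\nu(\varrho')=1$. Therefore

$$
\|S\|_\sigma^2=\iint f(\varrho)f(\varrho')K(\varrho,\varrho')\,d\nu\,d\nu\le\int f^2\,d\nu=\langle S,X\rangle_\sigma\le\|S\|_\sigma\|X\|_\sigma .
$$

This gives $\|S\|_\sigma\le\|X\|_\sigma$, and the claim follows. ∎

Write $g=\sum_k\gamma_k\phi_k$. Here the $\phi_k$ are orthonormal self-adjoint eigenvectors of $-\mathcal L$ with distinct eigenvalues $\lambda_k\in\Lambda$. Then $v(O)=2\sum_k\lambda_k\gamma_k^2$.

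Let $\nu_t$ be the law of $\varrho_s$ with $s$ uniform in $[0,t]$. Choose a sequence $t\to\infty$ which realizes the limit superior in (2.4), and along which $\nu_t$ converges weakly to some $\nu$. By primitivity, $\nu$ has barycenter $\sigma$. Lemma 2 then shows that the matrix

$$
B_{kl}:=\int\operatorname{Tr}[\varrho\phi_k]\operatorname{Tr}[\varrho\phi_l]\,d\nu(\varrho)
$$

satisfies $B\le\mathrm{id}$.

Apply the product rule to the bounded process $\operatorname{Tr}[\varrho_t\phi_k]\operatorname{Tr}[\varrho_t\phi_l]$, take expectations, and divide by $t$. Along our sequence this yields

$$
\frac1t\,\mathbb E[M_t(\phi_k)M_t(\phi_l)]\longrightarrow Q_{kl}:=(\lambda_k+\lambda_l)B_{kl}.
$$

Thus $Q\ge0$ and $V(O)=\gamma^TQ\gamma$. We may assume that $V(O)>0$.

Set $w=Q\gamma/\sqrt{V(O)}$. By Cauchy–Schwarz, $Q\ge ww^T$. The matrix $[1/(\lambda_k+\lambda_l)]$ is positive, so Schur's product theorem gives

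$$
\Big[\frac{w_kw_l}{\lambda_k+\lambda_l}\Big]_{k,l}\le B\le\mathrm{id}.\tag{4.1}
$$

Conditions of this form are familiar from the theory of admissible control operators [10].

Put $\tau_k=w_k^2/2\lambda_k$ and test (4.1) on the vector $(w_k/\sqrt{2\lambda_k})_k$. We obtain

$$
\sum_{k,l}\tau_k\tau_l\,\mathsf k(\lambda_k,\lambda_l)\le\sum_k\tau_k,\qquad\text{hence}\qquad\sum_k\tau_k\le\operatorname{Cap}(\Lambda).
$$

Next, (4.1) gives $\sum_k\tau_k\le\operatorname{Tr}B$. The vectors $\mathrm{id},\phi_1,\phi_2,\dots$ are orthonormal, so Bessel's inequality yields

$$
1+\sum_k\operatorname{Tr}[\varrho\phi_k]^2\le\operatorname{Tr}[\varrho\sigma^{-1/2}\varrho\sigma^{-1/2}]\le\operatorname{Tr}[\varrho^2\sigma^{-1}]\le\operatorname{Tr}[\varrho\sigma^{-1}].
$$

Integrating against $\nu$ shows that $\operatorname{Tr}B\le d-1$. Finally, by Cauchy–Schwarz,

$$
V(O)=(\gamma\cdot w)^2\le v(O)\sum_k\tau_k .\qquad∎
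$$

### 4.2 Proof of Theorem 3

We may assume that, with some positive probability $\eta$, the process is constantly equal to $\sigma$. Indeed, mixing with the constant process preserves Definition 1, and we can let $\eta\to0$ at the end.

Fix $\theta\ge0$ and put

$$
x_t=\operatorname{Tr}[O\varrho_t]\ge0,\qquad Z_t=\exp\Big(\theta\int_0^tx_s\,ds\Big),\qquad\mathbb E_t[\,\cdot\,]=\frac{\mathbb E[Z_t\,\cdot\,]}{\mathbb E[Z_t]} .
$$

The state $\omega_t:=\mathbb E_t[\varrho_t]$ is faithful. Write $\bar x_t=\operatorname{Tr}[O\omega_t]$. Integration by parts in Definition 1 shows that $\omega_t$ is locally Lipschitz and that, for almost every $t$,

$$
\frac d{dt}\ln\mathbb E[Z_t]=\theta\bar x_t,\qquad\frac{d\omega_t}{dt}=\mathcal L^*(\omega_t)+\theta\,\mathbb E_t[(x_t-\bar x_t)\varrho_t].
$$

Let $F_t=\ln\omega_t-\ln\sigma$ and let $D_t=\operatorname{Tr}[\omega_tF_t]$ be the relative entropy. We have $F_t\le\ell\,\mathrm{id}$ and $0\le D_t\le\ell$. Since $x_t\ge0$,

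$$
\frac{dD_t}{dt}=-\operatorname{EP}(\omega_t)+\theta\,\mathbb E_t\big[x_t\operatorname{Tr}[\varrho_tF_t]\big]-\theta\bar x_tD_t\le-\beta I(\omega_t)+\theta\ell\,\bar x_t .
$$

Integrating the derivative of $\ln\mathbb E[Z_t]+\varepsilon D_t/\ell$ gives

$$
\ln\mathbb E[Z_t]\le\varepsilon+t\max_\omega\Big\{(1+\varepsilon)\theta\operatorname{Tr}[O\omega]-\frac{\beta\varepsilon}\ell I(\omega)\Big\}.
$$

By Markov's inequality, the probability in the theorem is at most

$$
e^\varepsilon\exp\Big(-t\,\sup_{\theta\ge0}\,\min_\omega\Big\{(1+\varepsilon)\theta\,(r-\operatorname{Tr}[O\omega])+\frac{\beta\varepsilon}{\ell}I(\omega)\Big\}\Big).
$$

The function $I$ is convex and continuous on a compact convex set. Sion's theorem therefore exchanges the supremum and the minimum, and the resulting value is $\frac{\beta\varepsilon}{\ell}I_O(r)$. ∎

## 5 Examples

### 5.1 Hidden Ornstein–Uhlenbeck modes: proof of Theorem 1(ii)

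Equality in Section 4.1 requires all modes of the conditional state to be driven by one common noise. We realize this with a Kalman–Bucy filter. The filter's error covariance is prescribed first, and the measurement is then chosen to produce it. Wiseman and Doherty [16] use this order of construction for linear quantum systems.

**Parameters.** Let $p$ attain the minimum in (1.2), and let $\lambda_1,\dots,\lambda_q$ be its support. The first order conditions read $\sum_l\mathsf k(\lambda_k,\lambda_l)p_l=1/\operatorname{Cap}(\Lambda)$ for $k\le q$. Set

$$
\tau_k=(1-\varepsilon/2)\operatorname{Cap}(\Lambda)\,p_k,\qquad w_k=\sqrt{2\lambda_k\tau_k},\qquad\gamma_k=w_k/\lambda_k .
$$

For small $\delta\ge0$, put $\mu_k=\lambda_k-\delta$ and $B^\delta=[w_kw_l/(\mu_k+\mu_l)]$.

The matrix $B^0$ has positive entries and the positive eigenvector $(\sqrt{\tau_k})_k$, with eigenvalue $1-\varepsilon/2$. By the Perron–Frobenius theorem, $\|B^0\|_\infty=1-\varepsilon/2$. Hence $B^\delta<\mathrm{id}$ for $\delta$ in some interval $[0,\delta_0]$ with $0<\delta_0<\min_k\lambda_k$. On this interval define $c=(\mathrm{id}-B^\delta)^{-1}w$.

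**The generator.** Fix $\delta\in(0,\delta_0]$. Take $qm$ qubits, with Pauli operators $\mathsf X_{k,i},\mathsf Z_{k,i}$ for $k\le q$ and $i\le m$. Let $\zeta_k=m^{-1/2}\sum_i\mathsf Z_{k,i}$. The jump operators are:

- the flips $\sqrt{\mu_k/2}\;\mathsf X_{k,i}$, which are counted;
- the resets $\sqrt{\delta/d}\;|\hat x\rangle\langle\hat y|$, which are counted, where $\hat x,\hat y$ run over the joint eigenbasis of the $\mathsf X_{k,i}$;
- $L_0=\frac12\,c\cdot\zeta$, which is monitored by homodyne detection.

This generator is tracial. It is primitive because the resets generate the depolarizing semigroup. The $\zeta_k$ are orthonormal and satisfy $\mathcal L(\zeta_k)=-\lambda_k\zeta_k$. We take $g=\gamma\cdot\zeta$ and $O=-\mathcal L(g)$. Then

$$
v(O)=4\sum_k\tau_k,\qquad\frac{(\gamma\cdot w)^2}{v(O)}=\sum_k\tau_k=(1-\varepsilon/2)\operatorname{Cap}(\Lambda).\tag{5.1}
$$

**The trajectory.** Let $\pi_t$ be the diagonal of $\varrho_t$ in the $\mathsf Z$ basis. Each flip has constant intensity, and the resets have constant total intensity $\delta$. The flip processes, the reset times and $W$ are therefore independent.

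Equation (2.2) closes on $\pi_t$. A flip permutes its entries, and a reset makes it uniform. Between jumps,

$$
d\pi_t(z)=\pi_t(z)\big(c\cdot\zeta(z)-\pi_t(c\cdot\zeta)\big)\,dW_t .
$$

Between two resets, this is the filtering equation of the following classical problem. A vector $z$ is uniform in $\{\pm1\}^{qm}$. Independent signs $e_{k,i}(s)$ start at $1$ and flip at rate $\mu_k/2$. The signal is

$$
\zeta_k(s)=m^{-1/2}\sum_iz_{k,i}\,e_{k,i}(s).
$$

The observer sees the signs $e_{k,i}$, and also sees $\int_0^sc\cdot\zeta(u)\,du$ plus an independent Brownian motion. Let $P_m(s)$ be the expected conditional covariance matrix of $\zeta(s)$ in this problem.

The Brownian part of $M(g)$ has integrand $\operatorname{Cov}_{\pi_t}(\gamma\cdot\zeta,c\cdot\zeta)$. We discard the jump part, condition on the time elapsed since the last reset, and use Jensen's inequality. By (2.4),

$$
V(O)\ge\int_0^\infty\delta e^{-\delta s}\big(\gamma^TP_m(s)\,c\big)^2\,ds.\tag{5.2}
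$$

**The Gaussian limit.** Consider the same problem with the $\zeta_k$ replaced by independent stationary Ornstein–Uhlenbeck processes of covariance $e^{-\mu_k|u-u'|}$. With $A=\operatorname{diag}(\mu_k)$, its error covariance $P^\delta(s)$ solves

$$
\dot P=2A-AP-PA-Pcc^TP,\qquad P(0)=\mathrm{id}.
$$

**Lemma 3.** For every $s>0$, $P_m(s)\to P^\delta(s)$ as $m\to\infty$.

The proof is in Appendix B.

Since $-A$ is stable, $P^\delta(s)$ converges to the unique positive semidefinite stationary solution of this Riccati equation [13]. That solution is $\mathrm{id}-B^\delta$, because $AB^\delta+B^\delta A=ww^T$ and $(\mathrm{id}-B^\delta)c=w$.

The convergence is monotone, since the signal is stationary and a longer observation window can only reduce the error. Both $P^\delta(s)$ and its limit are continuous in $\delta$. By Dini's theorem the convergence is uniform on $[0,\delta_0]$, and therefore $P^\delta(s)c\to w$ uniformly in $\delta$.

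Fatou's lemma in (5.2) now gives

$$
\liminf_{\delta\to0}\,\liminf_{m\to\infty}V(O)\ge(\gamma\cdot w)^2 .
$$

Together with (5.1), this proves the claim. ∎

### 5.2 Coherences in low dimension: proof of Theorem 2

Here the common noise comes from a jump operator of rank one, and the modes are coherences with a spectator level. A related KMS symmetric generator built from a Cauchy matrix is used for a different purpose in [15, Section 4].

**The generator.** Let $q=d-1$ and $\mathcal H=\mathbb C|0\rangle\oplus\mathbb C^q$. On $\mathbb C^q$, define

$$
A=\operatorname{diag}(4^k)_{k=1}^q,\qquad C=[\mathsf k(4^k,4^l)],\qquad s=\frac{C}{\|C\|_2},\qquad w_k=\Big(\frac{2\cdot4^k}{\|C\|_2}\Big)^{1/2}.
$$

Then $s>0$, $\operatorname{Tr}s^2=1$ and $As+sA=ww^*$. Since $C_{kl}\le2^{1-|k-l|}$ and $C_{kk}=1$, we have $\|C\|_2^2<4q$. Thus $\operatorname{Tr}s>\sqrt q/2$.

Put $b=ww^*/\langle w,sw\rangle^{1/2}$, so that $bsb=ww^*$. Let

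$$
L=s^{1/2}bs^{-1/2},\qquad K=s^{1/2}As^{-1/2},\qquad\sigma=\tfrac12|0\rangle\langle0|+\tfrac12s^2,
$$

where $L$ and $K$ are extended by zero on $|0\rangle$. The identity $bsb=As+sA$ gives

$$
K+K^*=L^*L,\qquad K\sigma+\sigma K^*=L\sigma L^*=\tfrac12s^{1/2}ww^*s^{1/2}.
$$

Hence

$$
\mathcal L(X)=L^*XL-K^*X-XK+\operatorname{Tr}[\sigma X]\,\mathrm{id}-X
$$

is a primitive generator with invariant state $\sigma$. In the variable $\xi=\sigma^{1/4}X\sigma^{1/4}$, its first three terms become $b\xi b-A\xi-\xi A$. So $\mathcal L$ is KMS symmetric.

**The unravelling.** The state $\sigma$ is a mixture of the vectors $(|0\rangle\pm e)/\sqrt2$, where $e$ runs over an eigenbasis of $s$. We unravel the last two terms of $\mathcal L$ by resets to this ensemble at rate $1$, and we start from the same ensemble. Then $\varrho_t$ is pure and $\mathbb E[\varrho_t]=\sigma$.

We monitor $e^{i\vartheta}L$ by homodyne detection. The phase $\vartheta$ is held constant on intervals of length $\Delta$. At the start of each interval it is chosen so that

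$$
y_t:=2\operatorname{Re}\big(e^{i\vartheta}\operatorname{Tr}[L\varrho_t]\big)
$$

vanishes. Increments of $\varrho$ over such an interval have second moment $O(\Delta)$. Hence $\mathbb E[y_t^2]=O(\Delta)$ uniformly in $t$, with constants that may depend on $d$.

The weight $u_t=\langle0|\varrho_t|0\rangle$ satisfies $du_t=-y_tu_t\,dW_t$ between resets, and it equals $1/2$ after each reset. Therefore

$$
\frac d{dt}\mathbb E\big[(u_t-\tfrac12)^2\big]\le-\mathbb E\big[(u_t-\tfrac12)^2\big]+O(\Delta),
$$

and $\mathbb E[(u_t-\frac12)^2]=O(\Delta)$ uniformly in $t$.

**The observable.** Let $\phi=s^{-1/2}A^{-1}w$ and $G=|0\rangle\langle\phi|$. Write

$$
\alpha:=\langle w,A^{-1}w\rangle=2\operatorname{Tr}s>\sqrt q .
$$

The Brownian part of $M(G)$ has integrand $e^{i\vartheta}\langle\phi|L\varrho_t|0\rangle-y_t\operatorname{Tr}[G\varrho_t]$. Since $\varrho_t$ is pure, its mean squared modulus is

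$$
\mathbb E\big[u_t\langle\phi|L\varrho_tL^*|\phi\rangle\big]+O(\sqrt\Delta)=\tfrac12\langle\phi|L\sigma L^*|\phi\rangle+O(\sqrt\Delta)=\tfrac14\alpha^2+O(\sqrt\Delta).
$$

Set $g_1=G+G^*$, $g_2=i(G-G^*)$ and $O_j=-\mathcal L(g_j)$. By (2.4),

$$
V(O_1)+V(O_2)\ge\alpha^2-O(\sqrt\Delta).
$$

On the other hand, $\sigma^{1/4}G\sigma^{1/4}=2^{-1/2}|0\rangle\langle A^{-1}w|$. Since $A\ge4$,

$$
v(O_1)+v(O_2)=4\,\langle A^{-1}w,(A+\mathrm{id})A^{-1}w\rangle\le5\alpha .
$$

For small $\Delta$, one of the two observables therefore has $V/v\ge\sqrt q/5$. ∎

### 5.3 Discarded superpositions: proof of Theorem 4

In this example the system repeatedly creates a superposition. One branch travels far in the Lipschitz metric, and a later click removes it. The time average records the discarded branch. The probability of the record involves only the surviving branch, which never moves.

**The generator.** Let $\mathcal H=\mathbb C|a\rangle\oplus\mathcal K$ with $\mathcal K=(\mathbb C^2)^{\otimes n}$, and let $\Pi=|a\rangle\langle a|$. The basis vectors of $\mathcal K$ are $|y\rangle$ with $y\in\{0,1\}^n$, and $|y|$ denotes the Hamming weight. Let $S_1,\dots,S_{2n}$ be the operators $\mathsf X_i,\mathsf Z_i$ on $\mathcal K$. The counted jump operators are:

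(a) the self-adjoint unitaries $\Pi+S_j$;

(b) the self-adjoint unitary $U$ that maps $|a\rangle$ and $|0^n\rangle$ to $(|a\rangle+|0^n\rangle)/\sqrt2$ and $(|a\rangle-|0^n\rangle)/\sqrt2$, and fixes their orthogonal complement;

(c) $\Pi$;

(d) $2^{-n/2}|y\rangle\langle a|$ and $2^{-n/2}|a\rangle\langle y|$, for every $y$.

With $\varphi(x)=\max\{0,\min\{x,\frac13-x\}\}$, put

$$
F=\sum_y\varphi(|y|/n)\,|y\rangle\langle y|,\qquad O=\frac{\sqrt n}2F,\qquad L_0=\frac14F .
$$

**Spectral gap.** Let $\xi$ be self-adjoint, with blocks $x\in\mathbb R$, $\eta\in\mathcal K$ and $\xi_0\in\mathcal B(\mathcal K)$. Set $\bar\xi=2^{-n}\operatorname{Tr}\xi_0$. We claim that

$$
\frac12\sum_j\|[L_j,\xi]\|_2^2\ge\frac12\sum_j\|[S_j,\xi_0]\|_2^2+(n+1)\|\eta\|^2+|x-\bar\xi|^2 .\tag{5.3}
$$

The operators (a) contribute the first term plus $\sum_j\|(S_j-\mathrm{id})\eta\|^2$, which is at least $(4-2\sqrt2)n\|\eta\|^2$. The operator (c) contributes $\|\eta\|^2$. The operators (d) contribute at least $2^{-n}\sum_y|x-\langle y|\xi|y\rangle|^2\ge|x-\bar\xi|^2$. This proves (5.3).

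The maps $E_j(Y)=\frac12(Y+S_jYS_j)$ are commuting orthogonal projections. Their product is the projection onto multiples of $\mathrm{id}_{\mathcal K}$. So the first term on the right of (5.3) is at least $2\|\xi_0-\bar\xi\,\mathrm{id}_{\mathcal K}\|_2^2$, and the whole right side is at least $\|\xi-\bar\xi\,\mathrm{id}\|_2^2$. The gap is thus at least $1$, and the semigroup is primitive.

Taking $\xi=\sqrt\rho$ and using the Fuchs–van de Graaf inequality, we also get

$$
\|\rho-\sigma\|_1^2\le4\big(1-\operatorname{Tr}[\sqrt\rho\sqrt\sigma]^2\big)\le4I(\rho).\tag{5.4}
$$

**Transportation-information inequality.** Let $X$ be an observable with $\|X\|_{\rm Lip}\le1$ and blocks $x_a,z,X_0$. After adding a constant we may assume that $\operatorname{Tr}X_0=0$.

The commutators with (c) and (d) give $\|z\|^2+2x_a^2\le\frac12$. Hence $\|X-X_0\|_\infty\le|x_a|+\|z\|\le1$.

The commutators with (a) give $\sum_jb_j^2\le\frac18$, where $b_j=\frac12\|[S_j,X_0]\|_\infty$. Consider the telescoping sum

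$$
X_0=\sum_j(\mathrm{id}-E_j)E_1\cdots E_{j-1}(X_0).
$$

Its $j$-th term has norm at most $b_j$, so $\|X_0\|_\infty\le\sqrt n/2$.

Now let $\xi=\sqrt\rho$. The $\mathcal K$ block of $\rho$ is $\xi_0^2+|\eta\rangle\langle\eta|$. Moreover, $\|(\mathrm{id}-E_j)(\xi_0^2)\|_1=\frac12\|[S_j,\xi_0^2]\|_1\le\|[S_j,\xi_0]\|_2$. By (5.3) and $\|\eta\|\le1$,

$$
\operatorname{Tr}[\xi_0^2X_0]\le\sum_jb_j\|[S_j,\xi_0]\|_2\le\tfrac12\sqrt{I(\rho)},\qquad\langle\eta,X_0\eta\rangle\le\tfrac{\sqrt n}2\|\eta\|^2\le\tfrac12\sqrt{I(\rho)} .
$$

Using (5.4) for the part $X-X_0$, we obtain $\operatorname{Tr}[(\rho-\sigma)X]\le3\sqrt{I(\rho)}$. This is $\mathrm{TI}(9/2)$.

**The observable.** The operator $O$ commutes with $L_0$, $U$, $\Pi$ and the $\Pi+\mathsf Z_i$. Each $\Pi+\mathsf X_i$ has a commutator with $O$ of norm at most $1/(2\sqrt n)$.

Since $\varphi(x)\le(\frac12-x)_+$, the squared commutator norms for (d) sum to at most $\frac n2\cdot\frac1{8n}=\frac1{16}$. Thus $\|O\|_{\rm Lip}^2\le2(\frac14+\frac1{16})\le1$.

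Hoeffding's inequality bounds the fraction of strings with $|y|\le n/3$ by $e^{-n/18}$. This gives the estimate on $\operatorname{Tr}[\sigma O]$ and completes the proof of (i).

**One cycle.** Start from $|a\rangle$. Let $\mathcal A$ be the event that, during $[0,3]$:

- $U$ clicks exactly once, at a time $s_1\in[0,1]$;
- $\Pi$ clicks exactly once, at a time in $[2,3]$;
- no operator of type (d) clicks.

On $\mathcal A$ we have $\varrho_3=\Pi$. There are $k=2n+2+2^{n+1}$ counted channels, and

$$
\sum_{j\ge1}L_j^*L_j=(2n+1)\,\mathrm{id}+2\Pi+2^{-n}(\mathrm{id}-\Pi).
$$

The operators (a) fix $|a\rangle$, and $L_0$ annihilates it. So by (2.3), the density on $\mathcal A$ is the constant $\|\psi_3\|^2=\frac12e^{3(2^{n+1}-1)}$. Since $\mathbb Q(\mathcal A)=e^{-3(2^{n+1}+2)}$, we find

$$
\mathbb P(\mathcal A)=\tfrac12e^{-9}.
$$

Because the density is constant, conditionally on $\mathcal A$ the process $Y$ and the clicks of type (a) keep their law under $\mathbb Q$, independently of $s_1$.

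For $u\in[0,1]$, the vector $\psi_{s_1+u}$ is a superposition of $|a\rangle$ and a single basis vector $|y_u\rangle$. Here $y_0=0^n$, and each bit of $y_u$ flips at rate $1$. By (2.3), the ratio of the weight of $|y_u\rangle$ to that of $|a\rangle$ is $e^{(2-2^{-n})u}R_u$. The process $R$ is the stochastic exponential of $\int_0^u\frac12\varphi(|y_{u'}|/n)\,dY_{s_1+u'}$.

The integrand is at most $1/12$. By Doob's inequality, $\inf_{u\le1}R_u\ge\frac12$ with probability at least $1-4(e^{1/144}-1)\ge0.97$, given the path of $y$. In that case $|y_u\rangle$ carries weight at least $1/3$ for all $u\le1$.

Next, $|y_u|/n$ has mean $p(u)=(1-e^{-2u})/2$ and standard deviation at most $1/(2\sqrt n)$. We have $\varphi(p(u))\ge1/12$ on a subinterval of $[0,1]$ of length $\frac12\ln\frac53>\frac14$. Since $\varphi$ is $1$-Lipschitz, Markov's inequality shows that, with probability at least $1/2$,

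$$
\int_0^1\varphi(|y_u|/n)\,du\ge\frac1{48}-\frac1{\sqrt n}\ge\frac1{100}.
$$

Combining these estimates, and using $0.97/4\ge e^{-2}$,

$$
\mathbb P\Big(\varrho_3=\Pi\ \text{ and }\int_0^3\operatorname{Tr}[O\varrho_s]\,ds\ge\frac{\sqrt n}{600}\ \Big|\ \varrho_0=\Pi\Big)\ge e^{-11}.\tag{5.5}
$$

**Iteration.** Now start from $\sigma\ge\Pi/d$. Consider the event that during $[0,1]$ there is exactly one click of $\Pi$ and none of types (b) and (d). It has probability $e^{-3}$ when starting from $\Pi$, hence at least $e^{-3}/d$ when starting from $\sigma$. On this event $\varrho_1=\Pi$.

Let $m=\lceil600\,rt/\sqrt n\rceil$. The assumptions on $r$ and $t$ give $1+3m\le t$. By the Markov property, $m$ successive cycles as in (5.5) then occur with conditional probability at least $e^{-11m}$. Since $O\ge0$, they ensure that $T_t(O)\ge r$. This proves (ii). ∎

## Appendix A. The capacity of an interval

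*Proof of Lemma 1.* In logarithmic coordinates, the kernel is $h(x-x')$ with $h(x)=1/\cosh(x/2)$, and the interval is $[0,l]$ with $l=\ln\kappa$. Write $(p,p')=\iint h(x-x')\,dp(x)\,dp'(x')$. This is a positive semidefinite form.

Since $\int_{\mathbb R}h=2\pi$, the uniform law $p$ on $[0,l]$ has $(p,p)\le2\pi/l$. Approximating it by finitely supported laws gives the lower bound.

For the upper bound, let $p'=\frac1{2\pi}\mathrm{Leb}_{[0,l]}+\frac12(\delta_0+\delta_l)$. For $x\ge0$,

$$
\int_x^\infty h=2\arcsin h(x)\le\pi h(x).
$$

Hence $\int h(x-x')\,dp'(x')\ge1$ for all $x\in[0,l]$. Expanding the square gives $(p',p')\le\frac l{2\pi}+1+1$. So every probability measure $p$ on $[0,l]$ satisfies

$$
1\le(p,p')^2\le(p,p)\Big(\frac l{2\pi}+2\Big).\qquad∎
$$

## Appendix B. Convergence of the error covariance

The second half of the argument is a form of the continuity of the minimal mean square error under Gaussian noise; compare Wu and Verdú [18].

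*Proof of Lemma 3.* Regard a path on $[0,s]$, together with its terminal value, as an element of $L^2([0,s])\oplus\mathbb R$. For fixed $k$, the paths $e_{k,i}$ are i.i.d. and bounded, with $\mathbb E[e_{k,i}(u)e_{k,i}(u')]=e^{-\mu_k|u-u'|}$.

By the strong law of large numbers, $\frac1m\sum_ie_{k,i}\otimes e_{k,i}$ converges almost surely in trace norm to the Ornstein–Uhlenbeck covariance. Fix a realization of the signs for which this holds for all $k$.

Then $\zeta_k$ is a Rademacher sum with this empirical covariance. Convergence in trace norm gives tightness and convergence of second moments, and Lindeberg's theorem identifies the limit. Thus $\zeta$ converges to its Gaussian counterpart in quadratic Wasserstein distance.

Fix $y\in\mathbb R^q$. We can couple the processes so that $\xi_m=c\cdot\zeta$ and $\eta_m=y\cdot\zeta(s)$ converge in mean square to their Gaussian counterparts $\xi$ and $\eta$. Let $Y_m$ and $Y$ be the integrals of $\xi_m$ and $\xi$, plus an independent Brownian motion.

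Let $\eta^R$ be the truncation of $\eta$ to $[-R,R]$. By the Cameron–Martin theorem and Pinsker's inequality, the laws of $(\eta^R,Y_m)$ and $(\eta^R,Y)$ are within $\frac12\mathbb E\|\xi_m-\xi\|_{L^2}$ in total variation. Optimal estimators of $\eta^R$ are bounded by $R$. So the minimal mean square errors of $\eta^R$ given $Y_m$ and given $Y$ differ by at most $2R^2\,\mathbb E\|\xi_m-\xi\|_{L^2}$.

For a fixed observation, the root mean square error is $1$-Lipschitz in the variable being estimated. Letting $m\to\infty$ and then $R\to\infty$, the error of $\eta_m$ given $Y_m$ converges to $y^TP^\delta(s)y$.

These errors are bounded by $|y|^2$, so we may average over the signs. Polarization in $y$ finishes the proof. ∎
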